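# Deterministic Expander Routing: Near-Optimal Queries and Linear Dependence on 1/φ

Claude

*Autonomous unpublished manuscript*

## Abstract

In the expander routing problem, every vertex $v$ of a network of conductance at least $\phi$ sends and receives at most $\deg(v)$ tokens. Chang, Huang, and Su (PODC 2024) gave a deterministic CONGEST algorithm that answers each instance in $\mathrm{poly}(\phi^{-1})\log^{O(1/\epsilon)}n$ rounds, after $n^{O(\epsilon)}+\mathrm{poly}(\phi^{-1})\log^{O(1/\epsilon)}n$ rounds of preprocessing. For a single instance this gives $\mathrm{poly}(\phi^{-1})\,2^{O(\sqrt{\log n\log\log n})}$ rounds.

We show that, for $1/\sqrt{\log n}\le\epsilon\le1$, deterministic preprocessing in $\phi^{-1}n^{O(\epsilon)}$ rounds suffices to answer each instance in $2^{O(1/\epsilon)}\phi^{-1}\log^2n$ rounds. For constant $\epsilon$, the query time is $O(\phi^{-1}\log^2 n)$. A single instance takes $\phi^{-1}2^{O(\sqrt{\log n})}$ rounds. This also improves the randomized bound $\tau_{\rm mix}\,2^{O(\sqrt{\log n})}$ of Ghaffari and Li (DISC 2018), since the mixing time $\tau_{\rm mix}$ can be quadratic in $\phi^{-1}$. The vertices are assumed to know $n$ and $\phi$, and the preprocessing uses the unbounded local computation that the model allows.

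## 1 Introduction

In the CONGEST model, a network is an $n$-vertex graph $G=(V,E)$ whose vertices have distinct $O(\log n)$-bit identifiers. In each synchronous round, $O(\log n)$ bits may cross every edge in both directions. Local computation is free, and the cost of an algorithm is its number of rounds.

We call $G$ a *$\phi$-expander* if its conductance is at least $\phi$. An instance of *expander routing* consists of $O(\log n)$-bit tokens, each labelled with the identifier of its destination. At most $\deg(v)$ tokens start at a vertex $v$, and at most $\deg(v)$ are addressed to it. All of them must be delivered.

Ghaffari, Kuhn, and Su [GKS17] introduced the problem and solved it in $\tau_{\rm mix}\,2^{O(\sqrt{\log n\log\log n})}$ rounds using randomization. Here $\tau_{\rm mix}=O(\phi^{-2}\log n)$ is the mixing time. Ghaffari and Li [GL18] reduced the second factor to $2^{O(\sqrt{\log n})}$. Applications such as triangle enumeration [CPSZ21] solve many instances on one graph, so it is useful to separate a preprocessing phase from the *queries* that follow it.

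Chang and Saranurak [CS20] gave the first deterministic algorithm with subpolynomial overhead. Chang, Huang, and Su [CHS24] improved it and obtained a deterministic tradeoff between preprocessing and query time. To our knowledge these remain the best bounds; see [HP26, Section 2] for a recent account. In that tradeoff, cheaper preprocessing raises the exponent of $\log n$ in the query time. Both phases also pay a polynomial in $\phi^{-1}$, and a single instance is slower than in [GL18].

### 1.1 Our Contribution

Our main result removes all three losses.

**Theorem 1.1.** *Let $G$ be a $\phi$-expander whose vertices know $n$ and $\phi$, and let $1/\sqrt{\log n}\le\epsilon\le1$. There is a deterministic CONGEST algorithm, with unbounded local computation, that preprocesses $G$ in $\phi^{-1}n^{O(\epsilon)}$ rounds and then solves each routing instance in $2^{O(1/\epsilon)}\phi^{-1}\log^2n$ rounds.*

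The hidden constants are absolute, and the degrees are unrestricted. Since $\phi^{-1}n^{O(\epsilon)}\le n^{O(\epsilon)}+\phi^{-2}$, the preprocessing time is within the bound of [CHS24, Theorem 1.1]. The choices $\epsilon=1/\sqrt{\log n}$ and $\epsilon=\Theta(1/\log\log n)$ give the following.

**Corollary 1.2.** *Under the assumptions of Theorem 1.1, one routing instance can be solved deterministically in $\phi^{-1}2^{O(\sqrt{\log n})}$ rounds in total. Moreover, $\phi^{-1}n^{o(1)}$ rounds of preprocessing suffice for queries in $\phi^{-1}\mathrm{polylog}(n)$ rounds.*

| | Deterministic | Single instance | Query |
|---|---|---|---|
| [GL18] | no | $\tau_{\rm mix}\,2^{O(\sqrt{\log n})}$ | – |
| [CHS24] | yes | $\mathrm{poly}(\phi^{-1})\,2^{O(\sqrt{\log n\log\log n})}$ | $\mathrm{poly}(\phi^{-1})\log^{O(1/\epsilon)}n$ |
| This paper | yes | $\phi^{-1}2^{O(\sqrt{\log n})}$ | $2^{O(1/\epsilon)}\phi^{-1}\log^2n$ |

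The linear dependence on $\phi^{-1}$ is necessary. If $G$ has conductance $\Theta(\phi)$, then sending all tokens from the smaller-volume side of a sparsest cut takes $\Omega(\phi^{-1})$ rounds. Furthermore, for $\phi\ge n^{-1/2}$, subdividing the edges of a constant-degree expander gives a $\phi$-expander of diameter $\Omega(\phi^{-1}\log n)$. In this range, and for constant $\epsilon$, our query time is within a factor $O(\log n)$ of the worst-case optimum.

**Corollary 1.3.** *Under the same assumptions, a minimum spanning tree for $O(\log n)$-bit edge weights can be computed deterministically in $\phi^{-1}2^{O(\sqrt{\log n})}$ rounds.*

*Proof.* The problem reduces deterministically to polylogarithmically many rounds and routing instances [CS20]; see [CHS24, Corollary 1.3]. Apply Corollary 1.2. ∎

The heaviest local computation is an exhaustive search for a fixed table that replaces random bits (Section 6.3). The table does not depend on the topology, but we have no efficient deterministic construction of it. The algorithm of [CHS24] also uses a local exhaustive search, in its cut player.

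### 1.2 Previous Results and Key Challenges

**Known Topology.** If routing tables may be computed centrally from $G$, deterministic routing with polylogarithmic overhead is known [MS01, HPRSZ24]. The difficulty is to build such tables inside the network.

**Challenge I – The Loss per Level.** The distributed algorithms build a hierarchy of virtual graphs with about $1/\epsilon$ levels. In [CHS24], each level comes from a cut-matching game [KRV09, KKOV07] and loses a polylogarithmic factor. These factors multiply. Ghaffari and Li lose only a constant per level by using very short random walks, but their analysis needs the virtual graphs to be random.

**Challenge II – The Conductance.** A random walk may need $\phi^{-2}$ steps to mix. The simple deterministic schedule for a set of paths takes congestion times dilation rounds, which can also be $\phi^{-2}$. The flow subroutines of [CS20, CHS24] lose further powers of $\phi^{-1}$.

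### 1.3 Our Approach

As in [SV19, CHS24], we answer queries with an embedded sorting network. The new work is in computing its embedding.

**Terminals.** We apply the grouping technique of [CKS04] and keep one *terminal* for every $\Theta(\phi^{-1})$ vertices. Paths between terminals are long but have low congestion, so the simple schedule pays for $\phi^{-1}$ only once. We find such paths by accelerated gradient descent and a variant of Cohen's flow rounding [Coh95].

**One Cut-Matching Game.** Our game is not recursive. Its cut player tries to build the entire hierarchy, with a constant loss per level, from short walks along the matchings found so far. If it fails, it finds two large sets that these walks rarely connect. The matching player then joins the two sets. We measure progress by entropy, following [KKOV07] and the constant-hop game of [HHG22]. Related tradeoffs between length and congestion appear in [PY19, Chu23].

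**A Deterministic Cut Player.** The cut player uses only averages over all terminals. Its failure probability is therefore small enough for a union bound over all its inputs. A union bound of this kind was used for packet scheduling on a known graph in [HPRSZ24]. An average does not show *where* the hierarchy failed, so we locate a failing part by a separate search.

**From Weight to Congestion.** The hierarchy gives paths of congestion $n^{O(\epsilon)}$ that have small total weight under prescribed edge weights. Multiplicative weight updates [PST95], used as in the flow boosting of [HHLRS24], then reduce the congestion to $2^{O(1/\epsilon)}\log n$.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $\log=\log_2$. The set of edges leaving $S$ is $\partial S$.

**Conductance and Expander Split.** The conductance of $G$ is the minimum of $|\partial S|/\min(\mathrm{vol}(S),\mathrm{vol}(V\setminus S))$ over all cuts, where $\mathrm{vol}$ is the sum of degrees. The *expander split* replaces each $v$ by a constant-degree expander on copies $(v,1),\dots,(v,\deg v)$, one per incident edge. It has between $n$ and $n^2$ vertices and maximum degree $\Delta=O(1)$, and $G$ simulates it without overhead. For some $\psi=\Theta(\phi)$, every set $S$ of at most half its vertices has $|\partial S|\ge\psi|S|$ [CS20, Appendix C].

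From now on $G$ is the split graph, with $n$ vertices and $m$ edges, and $1/\psi$ is an integer.

**Parameters.** Set
$$R=\psi^{-1}\lceil\log n\rceil,\qquad h=\lfloor1/\epsilon\rfloor,\qquad k=\max(100,\lceil n^{1/h}\rceil),\qquad H=1280h.$$
Since $h\le\sqrt{\log n}$, each of $2^h$, $6h$ and $\log n$ is at most $k$. Also $n\le k^h$. An algorithm is *fast* if it is deterministic and takes $k^{O(1)}/\psi$ rounds. Ball growing shows that $G$ has diameter $O(R)$. We fix a BFS tree and use it for global sums.

**Walks.** The *congestion* of a family of walks is the largest number of traversals of one edge, and its *dilation* is the largest length. A walk is stored by recording the previous and next edge at each visit. One message can be sent along every walk in congestion times dilation rounds. A walk is shortened to a path by leaving each vertex as on its last visit.

**Terminals.** We may assume that $\psi n$ exceeds a large constant. Otherwise, routing through the BFS root takes $O(n)=O(1/\psi)$ rounds.

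Traverse the BFS tree upward, cutting off a subtree as soon as it has at least $1/\psi$ remaining vertices. Merge the remainder at the root into an adjacent piece. This gives $N=\Theta(\psi n)$ connected *groups*, of sizes between $1/\psi$ and $(\Delta+1)/\psi$. Choose one terminal in each group. Number the terminals in depth-first order of the tree, and identify their set $Z$ with $[N]$. All this takes $O(R)$ rounds.

**Flows and Weights.** Fix an orientation of the edges. A flow is a vector $f\in\mathbb R^E$, and $\operatorname{div}f(v)$ is its net outflow at $v$. Weights $w$ are *admissible* if they are positive integers with $\sum_ew_e\le2m$. We write $w(f)=\sum_ew_e|f_e|$.

**Fact 2.1.**

1. *If $A,B\subseteq Z$ have equal size and $d=\mathbf 1_A-\mathbf 1_B$, then $|d(S)|\le2|\partial S|$ for all $S\subseteq V$.*
2. *For an integer $U=O(\log n)$, there are unit flows $f^x$ from each $x\in Z$ to the uniform distribution on $V$ such that $\sum_x|f^x_e|\le U$ for every edge $e$.*

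*Proof.* For (1), assume $|S|\le n/2$ by symmetry. At most $\psi|S|\le|\partial S|$ groups lie inside $S$, and at most $|\partial S|$ groups are split by $S$. So $|S\cap Z|\le2|\partial S|$.

For (2), the Leighton–Rao theorem [LR99] says that, under our expansion bound, $1/n$ units can be sent between every pair of vertices simultaneously with congestion $O(\psi^{-1}\log n)$. Spread the unit of $x$ evenly over its group. Each vertex then holds at most $\psi$, and we continue along the Leighton–Rao flow scaled accordingly. ∎

Let $\Lambda=\lceil1600mU/N\rceil=O(R)$. Given admissible weights, call $x\in Z$ *expensive* if $w(f^x)>\Lambda$. Since $\sum_xw(f^x)\le2mU$, at most $N/800$ terminals are expensive. The algorithm does not know which ones they are.

**Matching Embeddings.** To *embed* a matching is to find a walk in $G$ for each of its pairs. The next two lemmas are proved in Appendix A.

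**Lemma 2.2.** *Given $A,B\subseteq Z$ of equal size, a fast algorithm embeds some perfect matching from $A$ to $B$ with congestion $O(\log n)$ and dilation $O(R)$.*

**Lemma 2.3.** *Let $w$ be admissible, and let $A,B\subseteq Z$ be disjoint sets of size $s\ge N/k^6$. A fast algorithm either reports failure or embeds a matching of at least $s/2$ pairs between $A$ and $B$, with congestion at most $U$ and weight at most $56\Lambda$ per walk. It fails only if more than $s/100$ terminals of $A\cup B$ are expensive.*

## 3 Reducing to Embedding Tasks

The lemmas above choose which terminals to match. A sorting network requires us to connect prescribed pairs. A *pairing* is a set of disjoint pairs of terminals, each with a distinct name known to both of its ends.

**Definition 3.1 (Task 1).** Given a pairing with names in $[N]$, join each pair by a path in $G$, with congestion $2^{O(h)}\log n$ and dilation $2^{O(h)}R$.

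Section 7.4 derives Theorem 1.1 from a fast algorithm for Task 1. Section 7.3 reduces Task 1 to a task that allows much larger congestion.

**Definition 3.2 (Task 2).** Given a pairing with names in $[N]$ and admissible weights, join each pair by a walk in $G$, with congestion $k^{O(1)}$, dilation $2^{O(h)}R$ and total weight $2^{O(h)}m\log n$.

The last task is the cut player's. Its *virtual network* has vertex set $Z$, and its edges are the disjoint union of matchings $M_1,\dots,M_q$, where $0\le q<k^9$. In one *step*, every virtual edge carries an $O(\log n)$-bit message in each direction, and the terminals compute one global sum of $O(\log n)$-bit numbers.

A *forward walk* considers $M_1,\dots,M_q$ in order. If its current terminal is matched, it *hops* to the mate with probability $1/k$. Otherwise it stays. A *backward walk* uses the reverse order. Let $P_i(u,v)$ be the probability that the forward walk from $u$ ends at $v$ with exactly $i$ hops. By reversal, this is also the probability that the backward walk from $v$ ends at $u$ with $i$ hops.

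A *jump* is a backward walk followed by a forward walk. It is aborted if either part attempts more than $H$ hops. With $\bar P=\sum_{i\le H}P_i$, a jump from $a$ ends at $b$ with probability
$$J(a,b)=\sum_u\bar P(u,a)\bar P(u,b).$$
The matrix $J$ is symmetric and has row sums at most 1. A set as an argument denotes summation over its members. Put
$$\eta=k^{-6},\qquad\gamma=k^{-14}.$$

**Definition 3.3 (Task 3).** The input is a virtual network, a set $X\subseteq Z$ with $|X|\ge N/2$, and a pairing inside $X$ with names in $[N^2]$. Output one of the following.

- Virtual walks that join all but at most $N/k^5$ of the pairs, with congestion $k^{O(1)}$ and dilation at most $4H3^h$.
- A *witness*: disjoint sets $A,B\subseteq X$ with $|A|,|B|\ge\eta N$ and $J(A,B)\le\gamma N$.

**Theorem 3.4.** *Task 3 can be solved deterministically in $k^{O(1)}$ steps.*

Sections 4–6 prove this theorem and take place entirely in the virtual network. Until Section 6.3, the terminals share a random string.

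## 4 The Tree Hierarchy

Let $K=4k$. The *trees* of level 0 are the terminals of $X$. Each is its own root and only leaf, and its *class* is the empty string.

A tree of level $j\ge1$ has a class $c\in[K]^j$, a root in $X$, and $k$ distinct *children*. The children are trees of level $j-1$ and class $(c_1,\dots,c_{j-1})$. For each child it has a *link* of level $j$, which is a virtual walk from the child's root to its own root. A tree may have several parents.

We build the levels in order, maintaining the following. Here $\Theta=k^{O(1)}$ is fixed in Section 5.1.

**Property 4.1.**

1. *There are $n_j\ge N/2^{j+1}$ trees of level $j$, and their roots are distinct.*
2. *Every tree has at most $2k$ parents, and their classes are distinct.*
3. *The links of level $j$ have dilation at most $2H3^{j-1}$ and congestion at most $64^j\Theta$.*

By (2) and induction, trees of the same class have disjoint leaf sets, and a tree of level $j$ has exactly $k^j$ leaves. In particular $k^j\le N$, so $j\le h$. By (3), sending a message along every link takes $k^{O(1)}$ steps.

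Let $j$ be the current top level. The *ascent* from $u$ in class $c\in[K]^j$ follows links to the parent of class $(c_1)$, then to its parent of class $(c_1,c_2)$, and so on. Let $T_c(u)$ be the tree of level $j$ that it reaches. Set $T_c(u)=\bot$ if $u\notin X$ or a parent is missing. There are $n_jk^j$ successful ascents. So for uniformly random $u\in Z$ and $c\in[K]^j$,
$$\Pr[T_c(u)\ne\bot]=\frac{n_jk^j}{NK^j}\ge\frac1{2\cdot8^j}\ge\frac1{2k^3}.\tag{1}$$

We will sometimes mark links and top-level trees as *closed*. Let $T^\circ_c(u)=T_c(u)$ if the ascent meets nothing closed, and let $T^\circ_c(u)=\bot$ otherwise.

## 5 Core Tools: Sampling and Class Selection

### 5.1 Sampling

Set
$$\lambda=k^{15},\qquad\beta=k^{18},\qquad\delta=k^{-30},\qquad r=k^{73},\qquad\Theta=\beta^2r/\delta.$$
In an *experiment*, every *starter* runs $r$ independent *trials*. The starters are either all the terminals or all the input pairs. A trial makes at most $\lambda$ jumps from each terminal of its starter. It then ascends from these terminals and from the ends of the jumps, up to a specified level. All its ascents use one uniformly random class, chosen independently of the jumps. Each experiment uses fresh randomness.

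A *channel* is a virtual edge or a link. There are at most $k^{10}N$ channels, and each terminal is an end of $k^{O(1)}$ of them. A trial uses at most $2(\lambda+1)(2H+h)\le\beta$ channels.

If every starter runs one trial, then each channel is used by at most $\beta$ trials in expectation. For a virtual edge, the expectation is at most $4\lambda$, because each stage of an unaborted walk is doubly stochastic. A link of level $i$ has $k^{i-1}$ leaves below it and requires a particular class prefix. Its expectation is therefore at most $(\lambda+1)k^{i-1}K^{-i}$.

To run an experiment, we move all messages together through the $2q$ stages of the jumps and then through the levels. Each channel serves the first $\Theta$ trials that reach it and drops the others. Answers return along the same routes. This takes $k^{O(1)}$ steps. A trial is *complete* if none of its messages is dropped. Its *outcome* is defined as if nothing were dropped, and includes its starter and its random choices.

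**Lemma 5.1.** *Fix a family of at most $2^{k^{12}N}$ functions from outcomes to $[-1,1]$. With probability at least $1-2^{-k^{12}N}$, both of the following hold.*

1. *For every function in the family, its sum over all trials is within $\delta Nr$ of its expectation.*
2. *At most $2\delta Nr$ trials are incomplete.*

*Proof.* For each set of channels, add to the family the indicator that a trial uses a channel of that set. By Hoeffding's inequality, one function violates (1) with probability at most $2e^{-\delta^2Nr/2}=2e^{-k^{13}N/2}$. A union bound gives (1) for the enlarged family.

At most $\beta Nr/\Theta=\delta N/\beta$ channels are used by more than $\Theta$ outcomes. Any fixed set of that many channels is used by at most $\delta Nr$ trials in expectation. By (1), every such set is used by at most $2\delta Nr$ trials. A trial that avoids the overused channels is complete. ∎

Until Section 6.3, we assume that these conclusions hold in every experiment.

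### 5.2 Class Selection

A *probe* from $u$ in class $c$ makes independent jumps from $u$ to $v_1,\dots,v_\lambda$. It returns
$$T^\circ_c(u),\ T^\circ_c(v_1),\ \dots,\ T^\circ_c(v_\lambda),$$
with $\bot$ for an aborted jump. A *score* is a function $F$ of $u$ and these answers that $u$ can evaluate, with $|F|\le1/\gamma$. Let $Y(c)$ be its expectation when $u\in Z$ is uniform.

There are too many classes to evaluate $Y$ on each, and the trees of a class cannot yet communicate among themselves. We can still find a class that is nearly as good as the average, by fixing its digits from last to first.

**Lemma 5.2.** *In $k^{O(1)}$ steps we can find a class $c^*$ with $Y(c^*)\ge\mathbb E_cY(c)-k^{-15}$, and tell every $u$ the value $T^\circ_{c^*}(u)$.*

*Proof.* We first estimate the average of $Y$ over the classes with a given suffix $(c_{t+1},\dots,c_j)$. Every top-level tree that has this suffix and is not closed sends its root's number down to level $t$, avoiding closed links. By Property 4.1(2), a tree of level at least $t$ has at most one such ancestor. So each link carries at most one number.

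Now a probe needs to ascend only to level $t$, where it reads off the answer. Run an experiment in which all terminals make probes with uniformly random prefixes $(c_1,\dots,c_t)$. Average the scores, counting incomplete trials as 0. Lemma 5.1, applied to $\gamma F$, bounds the error by $3\delta/\gamma$.

Choose $c_j,c_{j-1},\dots,c_1$ in this order, each time taking the digit with the largest of the $K$ estimates. Each choice lowers the conditional average by at most $6\delta/\gamma$. The total loss is at most $6hk^{-16}\le k^{-15}$. Sending the numbers down to level 0 gives the last claim. ∎

## 6 Solving Task 3 Using the Hierarchy

We add levels while $k^j<\eta N$. We then use the top-level trees to join the pairs.

We use several greedy procedures in which each decision interacts with $k^{O(1)}$ others. Each runs in $k^{O(1)}$ steps, by colouring the conflict graph and processing one colour at a time. For this we use Linial's algorithm [Lin92], which colours a graph of maximum degree $D$ with $O(D^2)$ colours in $O(\log^*n)$ rounds.

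### 6.1 Adding a Level

**Lemma 6.1.** *If $k^j<\eta N$, then in $k^{O(1)}$ steps we can either build level $j+1$ or find a witness.*

*Proof.* Run an experiment from all terminals. A trial of $u$ makes one jump, to $v$, and ascends from $u$ and $v$ in a random class $c$. A complete trial is a *candidate* if $T_c(u)$ and $T_c(v)$ are two distinct trees. It then gives a walk between their roots, consisting of the jump and two distinct links of each level $1,\dots,j$.

Greedily select a maximal set of candidates subject to two constraints:

- They form a simple graph $\Gamma$ of maximum degree at most $2k$ on the trees of level $j$.
- A link of level $i$ belongs to at most $16\cdot4^{j-i}$ of them.

Only $k^{O(1)}$ candidates reach any terminal, so the conflict graph has degree $k^{O(1)}$. Call a tree a *hub* if it has degree $2k$ in $\Gamma$.

**Case 1: there are at least $n_j/2$ hubs.** Process the hubs greedily, creating one new tree for each. Consider a hub of class $c$. Each of its $2k$ neighbours has fewer than $2k$ parents so far, because each parent comes from a different adjacent hub. Since $K=4k$, there is a digit $a$ such that fewer than $k$ neighbours have a parent of class $(c,a)$.

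Make $k$ of the other neighbours the children of a new tree of class $(c,a)$. Its root is the hub's root, and its links are the selected walks. This gives Property 4.1(1) and (2).

A new link has length at most $2H+2\sum_{i=1}^j2H3^{i-1}=2H3^j$. A candidate yields at most two links, and its jump traverses any virtual edge at most twice. So the new links have congestion at most
$$2\Big(2\Theta+\sum_{i=1}^j16\cdot4^{j-i}\cdot64^i\Theta\Big)\le64^{j+1}\Theta.$$

**Case 2: there are fewer than $n_j/2$ hubs.** Close all hubs and all links whose constraint is tight.

At most $kn_j$ candidates were selected, so at most $2kn_j/(16\cdot4^{j-i})$ links of level $i$ are closed. By Property 4.1(2), each of them lies on at most $k^{i-1}(2k)^{j-i}$ of the $n_jk^j$ successful ascents. The closed links therefore block at most a fraction $\sum_i2^{-(j-i)}/8\le1/4$ of these ascents. The hubs block less than half.

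Colour $\Gamma$ properly with $2k+1$ colours. Keep the colour at which the most unblocked ascents end, and close the trees of all other colours. These counts are obtained by summing upward along the links. By (1),
$$\Pr[T^\circ_c(u)\ne\bot]\ge\frac14\cdot\frac1{2k+1}\cdot\frac1{2k^3}\ge k^{-5}.$$

Let $\mathcal E$ be the event that $T^\circ_c(u)$ and $T^\circ_c(v)$ are two distinct trees. No complete trial satisfies $\mathcal E$. Indeed, its trees would be nonadjacent and of degree less than $2k$, and none of its links would be tight. It could then be added, contradicting maximality.

Apply Lemma 5.1 to the indicators of $\mathcal E$ for all of the at most $2^{hkN+N}$ possible closed sets. For the closed set we chose, it follows that a fresh trial from a uniform terminal has $\Pr[\mathcal E]\le3\delta$.

Now apply Lemma 5.2 to the score $\mathbf 1[T^\circ_c(u)\ne\bot]-\gamma^{-1}\mathbf 1[\mathcal E]$, taking $v=v_1$. We obtain
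$$Y(c^*)\ge k^{-5}-3\delta/\gamma-k^{-15}\ge3\eta.$$
Hence at least $3\eta N$ terminals have $T^\circ_{c^*}(u)\ne\bot$, and $\Pr[\mathcal E\mid c=c^*]\le\gamma$.

Each tree has fewer than $\eta N$ leaves. So a threshold on root numbers, found by binary search, splits these terminals into sets $A$ and $B$ of size at least $\eta N$ without splitting a tree. Every jump from $A$ to $B$ satisfies $\mathcal E$ in class $c^*$. Thus $J(A,B)\le\gamma N$. ∎

### 6.2 Meeting at the Top Level

**Lemma 6.2.** *If $k^j\ge\eta N$, then Task 3 can be finished in $k^{O(1)}$ steps.*

*Proof.* Nothing is closed in this proof, and all trees mentioned have level $j$. A class contains at most $1/\eta$ trees. By (1) and $k^j\le N$, the average number per class is $\nu=n_j/K^j\ge1/(2k^3)$.

Let $\pi(u,T)$ be the probability that a probe from $u$ in the class of $T$ does not return $T$. Put $\pi(T)=\frac1N\sum_{u\in X}\pi(u,T)$. Consider the score
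$$F=\frac{|X|-2\eta N}{k^j}\,\mathbf 1[T_c(u)\ne\bot]\;-\;\mathbf 1[u\in X]\cdot\#\{\text{distinct trees returned}\}.$$
It satisfies $|F|\le1/\eta$. A tree $T$ of class $c$ contributes $|X|/N-2\eta$ to the expectation of the first term, and $|X|/N-\pi(T)$ to that of the second. So
$$Y(c)=\sum_{T\text{ of class }c}(\pi(T)-2\eta).$$
Find $c^*$ by Lemma 5.2.

**Testing the Selected Class.** For each tree $T$ of class $c^*$, let $A$ be its leaf set, and compute $J(u,A)$ exactly for every $u$. This is a dynamic program over the $2q$ stages and the hop count, on numbers of $k^{O(1)}$ bits. Let
$$B=\{u\in X\setminus A:J(u,A)\le\gamma\}.$$
If $|B|\ge\eta N$, output the witness $(A,B)$.

Suppose this never happens. A terminal of $A$ has $\pi(u,T)=0$, and a terminal of $X\setminus(A\cup B)$ has $\pi(u,T)\le(1-\gamma)^\lambda\le\eta$. So $\pi(T)\le2\eta$ for every tree of class $c^*$. Hence $Y(c^*)\le0$ and $\mathbb E_cY(c)\le k^{-15}$. The average of $\pi(T)$ over *all* trees is therefore at most $2\eta+k^{-15}/\nu\le3\eta$.

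Call $u\in X$ *good* if the average of $\pi(u,T)$ over all trees is at most $1/4$. By Markov's inequality, at most $12\eta N$ terminals of $X$ are not good.

**Joining the Pairs.** Run an experiment whose starters are the input pairs. In a trial, both ends make a probe in the same random class. They read this class from the shared string at a position determined by their name. The trial *meets* if the two probes return a common tree. The root of that tree notifies the ends, and each pair keeps one of the resulting walks.

Suppose both ends of a pair are good. The expected number of common trees is then at least $\nu/2$, and the number never exceeds $1/\eta$. So a trial meets with probability at least $\eta\nu/2\ge k^{-10}$.

Apply Lemma 5.1 with one function for each set $Q$ of pairs, indicating that a trial belongs to a pair in $Q$ and meets. Any set of at least $\eta N$ pairs with good ends has at least $(k^{-16}-\delta)Nr>2\delta Nr$ meeting trials. One of these is complete. So fewer than $\eta N$ pairs with good ends remain unjoined, and at most $13\eta N\le N/k^5$ pairs remain in total.

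Each walk consists of at most two jumps and two ascents, so its length is at most $4H3^h$. Each channel serves at most $\Theta$ trials, so Property 4.1(3) bounds the congestion by $k^{O(1)}$. ∎

### 6.3 Removing the Randomness

*Proof of Theorem 3.4.* Break all ties by terminal numbers, names and trial numbers. The execution is then determined by the parameters, the input of Task 3 and the random string. It does not depend on how the matchings are embedded in $G$.

An input is specified by $q$ and, for each terminal, its mates, its membership in $X$ and its pair's name. Since $q<k^9$ and $\log N\le k$, there are at most $2^{k^{11}N}$ inputs. An execution contains at most $(h+1)(hK+2)\le k^3$ experiments. By Lemma 5.1, the probability that the algorithm errs on some input is at most
$$2^{k^{11}N}\cdot k^3\cdot2^{-k^{12}N}<1.$$
So some string is correct for all inputs. There are finitely many strings and inputs, and each execution can be checked by simulation. Every terminal locally finds the lexicographically first correct string and uses it. ∎

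## 7 Solving Task 1 and Task 2 Using a Cut-Matching Game

### 7.1 The Game

**Lemma 7.1.** *Given admissible weights and a pairing of at most $N/4$ pairs with names in $[N^2]$, a fast algorithm joins all but at most $N/k^5$ pairs within the bounds of Task 2.*

*Proof.* Start with no matchings. Call a terminal *heavy* if its backward walk makes more than $H/2$ hops in expectation. These expectations can be computed exactly by a dynamic program over the matchings. Repeat the following.

1. Let $X$ consist of the terminals that are neither heavy nor discarded.
2. Use Lemma 2.2 to move the ends of the pairs, with their names, to distinct terminals of $X$.
3. Solve Task 3. If it returns walks, map them into $G$, attach the walks from step 2, and stop.
4. Otherwise, trim both sets of the witness to size $s=\lceil\eta N\rceil$ and apply Lemma 2.3. If it succeeds, append its matching as $M_{q+1}$. If it fails, discard $A\cup B$.

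We show by induction that $q<k^9$ and $|X|\ge N/2$ throughout.

**Entropy.** Let $\theta(x)=-x\ln x$, and define $\Pi=\sum_{u,v,i}\theta(P_i(u,v))$. Initially $\Pi=0$, and always $\Pi\le N\ln(N(q+1))$. We claim that appending a matching $M$ increases $\Pi$ by at least $|M|\ln k/(8k)$.

Put $p=1/k$. Consider the map on $Z\times\mathbb Z$ that sends $(a,i)$ to $(b,i+1)$ if $M$ matches $a$ to $b$, and fixes $(a,i)$ if $a$ is unmatched. It is a bijection. Fix $u$, and let $x$ and $y$ be the old probabilities of a state and of its image. The new probability of the image is $z=px+(1-p)y$. So the increase of $\Pi$ is a sum of terms
$$\theta(z)-p\,\theta(x)-(1-p)\theta(y)=px\ln\frac xz+(1-p)y\ln\frac yz,$$
one for each $u$ and each state. All are nonnegative by concavity. If $y\le px$, then $z\le2px$, and the term is at least
$$px\ln(k/2)-z/e\ge\tfrac12px\ln k.$$

Consider the terms with $x=P_i(u,a)$ and $y=P_{i+1}(u,b)$, where $ab\in M$, $a\in A$ and $0\le i<H$. No terminal of $A$ is heavy, so by Markov's inequality their values $x$ sum to at least $|M|/2$. Those with $y>px$ account for at most
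$$\sum_u\min\big(\bar P(u,A),k\bar P(u,B)\big)\le\sum_u\sqrt{k\bar P(u,A)\bar P(u,B)}\le\sqrt{kN\,J(A,B)}\le\frac{\eta N}{10}\le\frac{|M|}4.$$
The remaining terms prove the claim.

**Heavy Terminals.** The claim gives
$$q\eta N/2\le\sum_t|M_t|\le8kN\big(h+\log_k(q+1)\big).$$
This fails for $q=k^9$, so $q$ never reaches $k^9$. Consequently $\sum_t|M_t|\le80khN$.

Each stage of a walk is doubly stochastic. So the expected numbers of hops, summed over all starting terminals, equal $(2/k)\sum_t|M_t|\le160hN$. Since $H/2=640h$, at most $N/4$ terminals are heavy.

**Discarded Terminals.** A failure discards $2s$ new terminals, more than $s/100$ of them expensive. So at most $200\cdot N/800=N/4$ terminals are ever discarded, in at most $k^6$ failures. This proves $|X|\ge N/2$ and bounds the number of iterations by $k^{O(1)}$.

**Cost.** Together, the matchings have congestion at most $qU$ in $G$. Each of their walks has weight, and hence length, at most $56\Lambda=O(R)$. A virtual step therefore takes $k^{O(1)}/\psi$ rounds, and the game is fast.

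The walks from Task 3 map to walks of congestion $k^{O(1)}$, each of weight and length $2^{O(h)}R$. Their total weight is $2^{O(h)}NR=2^{O(h)}m\log n$. The walks from step 2 add $O(R)$ to the dilation and $O(\log n)$ to the congestion, and hence $O(m\log n)$ to the weight. ∎

### 7.2 From Most Pairs to All Pairs

**Theorem 7.2.** *There is a fast algorithm for Task 2.*

*Proof.* By splitting the pairing into $O(1)$ parts, assume that it has at most $N/4$ pairs. Suppose $s\ge1$ pairs are still unjoined. We make $\rho=\lfloor N/(4s)\rfloor\ge N/(8s)$ copies of each, as follows.

Take $2s$ disjoint intervals of $\rho$ consecutive terminals. Use Lemma 2.2 to connect the $2s$ ends to the first terminals of the intervals. Each first terminal sends the name it receives to its whole interval along the BFS tree. The terminals below a tree edge are consecutive, so at most two intervals use that edge. This step therefore takes $O(R)$ rounds.

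For each $a\in[\rho]$, the $a$-th terminals of the two intervals with name $i$ form a pair named $(i,a)$. There are $s\rho\le N/4$ copies, so Lemma 7.1 applies.

For each original pair with a joined copy, keep one such walk. Extend it along the BFS tree and the walks of Lemma 2.2. These extensions have congestion $O(\log n)$ and dilation $O(R)$, and hence total weight $O(m\log n)$.

The number of pairs with no joined copy is at most $N/(k^5\rho)\le8s/k^5\le s/k$. After $h$ repetitions none remains. The factor $h$ is absorbed in the bounds of Task 2. ∎

### 7.3 From Low Weight to Low Congestion

**Theorem 7.3.** *There is a fast algorithm for Task 1.*

*Proof.* Let Theorem 7.2 guarantee congestion at most $W=k^{O(1)}$ and total weight at most $\alpha m$. Here $W$ is a power of two and $\alpha=2^{O(h)}\log n$. We call it $W$ times, shortening its walks to paths.

Let $L_e$ count the paths through $e$ in all calls so far. Put $x_e=(1+1/W)^{L_e}$ and $\Sigma=\sum_ex_e$. These are rational numbers of $k^{O(1)}$ bits. The next call uses the admissible weights $w_e=\lceil mx_e/\Sigma\rceil$. If it adds $\ell_e\le W$ paths through $e$, the new value of $\Sigma$ is at most
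$$\sum_ex_e\Big(1+\frac{2\ell_e}W\Big)\le\Sigma+\frac{2\Sigma}{mW}\sum_ew_e\ell_e\le\Sigma\Big(1+\frac{2\alpha}W\Big).$$
At the end, $2^{L_e/W}\le x_e\le m\exp(2\alpha)$. So $L_e/W\le\alpha'$, where $\alpha'=\lceil3\alpha+\log m\rceil$.

It remains to choose one of the $W$ paths of each pair. Let $t=\lceil\log(2m)\rceil$. Make the choices by a uniform $t$-wise independent hash function of the names, with a seed of $O(\log^2n)$ bits. The load $C_e$ of an edge satisfies $\mathbb E\binom{C_e}t\le\alpha'^{\,t}/t!$. Therefore
$$\Pr[C_e\ge2\alpha'+t]\le2^{-t}\le\frac1{2m}.$$

We fix the seed bit by bit by conditional expectations, as in [CPS20]. An edge knows which paths use it, so it can compute its conditional probability of overload exactly. We sum these probabilities over the BFS tree and choose the bit with the smaller sum. The sum stays at most $1/2$, so the final seed overloads no edge. ∎

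### 7.4 The Analysis of Round Complexity

*Proof of Theorem 1.1.* **Preprocessing Time.** There is a sorting network on $N$ wires with $O(\log N)$ layers, each a matching of comparators [AKS83]. Solve Task 1 for every layer, naming each pair by its smaller end. Do the same for the pairs $\{i,i+2^t\}$, which form two matchings for each $t<\log N$. These $O(\log n)$ calls take $k^{O(1)}/\psi=\phi^{-1}n^{O(\epsilon)}$ rounds.

**Exchanging Blocks.** A *block* is a list of $O(1/\psi)$ items of $O(\log n)$ bits, so it has $O(R)$ bits. All pairs of an embedded matching can exchange blocks by pipelining single bits. In one time unit, each edge forwards one bit in each direction for every path through it, ordered by name. No headers are needed.

A time unit takes $2^{O(h)}$ rounds, because the congestion is $2^{O(h)}\log n$. The number of time units is the dilation plus the block length. So an exchange takes $2^{O(h)}R$ rounds.

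A sorting network still sorts if each wire holds a sorted block of the same size and each comparator merges and splits two blocks [Knu98, Section 5.3.4, Exercise 38]. After padding, the terminals can thus sort their items with $O(\log n)$ exchanges. They can also compute prefix maxima with $O(\log n)$ exchanges, using the pairs $\{i,i+2^t\}$.

**Query Time.** We reduce routing to sorting, following [CHS24].

1. Each original vertex $v$ gives at most one token to each copy $(v,i)$. Each copy also creates a *request* with key $(\mathrm{ID}(v),i)$. The terminals collect the tokens and requests of their groups in $O(1/\psi)$ rounds.
2. Sort the tokens by destination and mark the first position of each destination. By a prefix maximum, every token learns its rank $i$ among the tokens with its destination $v$. Since $i\le\deg(v)$, the request $(\mathrm{ID}(v),i)$ exists. Give the token that key.
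3. Sort tokens and requests together, placing tokens first on equal keys. Each token now immediately precedes its request and is attached to it.
4. The requests retrace their movements, carrying the tokens to their destinations.

The query uses $O(\log n)$ exchanges. It therefore takes $2^{O(h)}R\log n=2^{O(1/\epsilon)}\phi^{-1}\log^2n$ rounds. ∎

## References

- [AGLP89] B. Awerbuch, A. Goldberg, M. Luby, S. Plotkin. Network decomposition and locality in distributed computation. FOCS 1989.
- [AKS83] M. Ajtai, J. Komlós, E. Szemerédi. An $O(n\log n)$ sorting network. STOC 1983.
- [CHS24] Y.-J. Chang, S.-E. Huang, H.-H. Su. Deterministic expander routing: faster and more versatile. PODC 2024. arXiv:2405.03908.
- [Chu23] J. Chuzhoy. A distanced matching game, decremental APSP in expanders, and faster deterministic algorithms for graph cut problems. SODA 2023.
- [CKS04] C. Chekuri, S. Khanna, F. B. Shepherd. The all-or-nothing multicommodity flow problem. STOC 2004.
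- [Coh95] E. Cohen. Approximate max-flow on small depth networks. SIAM J. Comput., 1995.
- [CPS20] K. Censor-Hillel, M. Parter, G. Schwartzman. Derandomizing local distributed algorithms under bandwidth restrictions. Distributed Computing, 2020.
- [CPSZ21] Y.-J. Chang, S. Pettie, T. Saranurak, H. Zhang. Near-optimal distributed triangle enumeration via expander decompositions. J. ACM, 2021.
- [CS20] Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. FOCS 2020. arXiv:2007.14898.
- [GKS17] M. Ghaffari, F. Kuhn, H.-H. Su. Distributed MST and routing in almost mixing time. PODC 2017.
- [GL18] M. Ghaffari, J. Li. New distributed algorithms in almost mixing time via transformations from parallel algorithms. DISC 2018.
- [HHG22] B. Haeupler, J. Hübotter, M. Ghaffari. A cut-matching game for constant-hop expanders. arXiv:2211.11726.
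- [HHLRS24] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, T. Saranurak. Low-step multi-commodity flow emulators. STOC 2024.
- [HP26] B. Haeupler, A. Paramonov. Expander routing under adversarial deletions via temporal aggregation. arXiv:2611.03457.
- [HPRSZ24] B. Haeupler, S. Patel, A. Roeyskoe, C. Stein, G. Zuzic. Polylog-competitive deterministic local routing and scheduling. STOC 2024.
- [KKOV07] R. Khandekar, S. Khot, L. Orecchia, N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
- [Knu98] D. Knuth. *The Art of Computer Programming*, Vol. 3, 2nd edition, 1998.
- [KRV09] R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. J. ACM, 2009.
- [Lin92] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.
- [LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.
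- [MS01] F. Meyer auf der Heide, C. Scheideler. Deterministic routing with bounded buffers: turning offline into online protocols. Combinatorica, 2001.
- [PST95] S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res., 1995.
- [PY19] M. Parter, E. Yogev. Optimal short cycle decomposition in almost linear time. ICALP 2019.
- [SLB11] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NIPS 2011. arXiv:1109.2415.
- [SV19] H.-H. Su, H. T. Vu. Distributed data summarization in well-connected networks. DISC 2019.

## A The Construction of Matching Embeddings

Throughout this appendix, $A$ and $B$ are disjoint sets of $s\ge1$ terminals each, and $d=\mathbf 1_A-\mathbf 1_B$. The *residual* of a flow $f$ is $d-\operatorname{div}f$. For an edge $e$ oriented from $u$ to $v$, write $\nabla y(e)=y_u-y_v$, so that $\langle y,\operatorname{div}f\rangle=\langle\nabla y,f\rangle$. Unmarked norms are Euclidean. Inputs and outputs are fixed-point binary numbers of $O(\log n)$ bits.

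### A.1 A Local Convex Solver

We allow each vertex to have one *stub*, an extra variable that is added to the divergence at that vertex only. Stubs are otherwise treated as edges.

**Lemma A.1.** *Given $x\in\mathbb R^V$, $\mu\ge1$, costs $c_e\ge0$ and closed intervals $I_e\ni0$, let $g^*$ minimize*
$$\tfrac12\|g\|^2+\tfrac\mu2\|x-\operatorname{div}g\|^2+\sum_ec_e|g_e|\qquad\text{subject to }g_e\in I_e.$$
*For any constant $C$, a feasible $g$ with $\|g-g^*\|\le n^{-C}$ can be computed deterministically in $O(\sqrt\mu\log n)$ rounds.*

*Proof.* The sum of the two quadratic terms is 1-strongly convex and has an $L$-Lipschitz gradient, where $L=O(\mu)$. The rest, including the constraints, is a closed convex function.

For such an objective, [SLB11, Proposition 4] implies the following. Suppose the accelerated proximal gradient method runs for $t$ iterations, with exact proximal steps and gradient errors of norm at most $\zeta$. Then its objective gap is at most
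$$4(1-L^{-1/2})^tE_0+4t^2\zeta^2,$$
where $E_0$ is the initial gap. Starting from 0, we have $E_0\le\mathrm{poly}(n)$.

Both ends of an edge maintain its variable exactly. In each iteration, every vertex sends its neighbours its entry of $x-\operatorname{div}g$ at the current query point, rounded to $O(\log n)$ bits. Both ends then perform the same update from the same rounded values. The proximal step acts on each variable separately, so an iteration takes $O(1)$ rounds.

With $t=O(\sqrt\mu\log n)$ and enough bits, the gap is below any prescribed inverse polynomial. By strong convexity, the gap is at least $\frac12\|g-g^*\|^2$. Finally, round the output toward zero, which preserves feasibility. ∎

### A.2 Rounding a Flow

**Lemma A.2.** *Let $w$ be admissible and let $D\ge1$ be an integer. Suppose $\|f\|_\infty=O(\log n)$, $w(f)\le sD$ and $\|d-\operatorname{div}f\|_1\le s/8$. In $D\cdot\mathrm{polylog}(n)$ rounds we can deterministically embed a matching of at least $s/2$ pairs between $A$ and $B$, with congestion at most $\lceil\|f\|_\infty\rceil$ and weight at most $8D$ per walk.*

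*Proof.* Orient the edges so that $f\ge0$. Its values are multiples of $2^{-b}$ for some $b=O(\log n)$. Define
$$\Xi=\|d-\operatorname{div}f\|_1+\frac{w(f)}{8D},$$
which is initially at most $s/4$. For $i=b,\dots,1$, we remove the $i$-th fractional bit as follows.

Call $e$ *odd* if $2^if_e$ is odd. Each vertex pairs up its odd edges, leaving at most one unpaired. This divides the odd edges into open and closed trails.

Put $\ell=64Db$. The ruling set algorithm of [AGLP89] takes $O(\ell\log n)$ rounds and finds points on each trail that are at least $\ell$ apart, with every point of the trail within $O(\ell\log n)$ of one of them. Cut the trails of length at least $\ell$ at these points. All pieces have length $O(\ell\log n)$. There are at most $2^iw(f)$ odd edges, so there are at most $2^{i+1}w(f)/\ell$ cuts.

Push $2^{-i}$ units along each piece, in a direction chosen below. Every value becomes a multiple of $2^{1-i}$ and stays between 0 and the original $\lceil\|f\|_\infty\rceil$.

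A vertex at which an open trail ends has an odd number of odd edges. Its residual is thus a nonzero multiple of $2^{-i}$, and no other trail ends there. Consequently, if we ignore the residual changes at cuts, the two directions of a piece change $\Xi$ by opposite amounts, independently of the other pieces. Choose a direction whose change is nonpositive.

Each cut adds at most $2^{1-i}$ to $\Xi$. The total increase is at most $4w(f)/\ell\le\Xi/(2b)$. After all $b$ bits are removed, $f$ is integral and $\Xi\le s/2$.

Give each vertex of $A$ an extra incoming unit and each vertex of $B$ an extra outgoing unit. At each vertex, pair incoming units with outgoing units. Exactly $\|d-\operatorname{div}f\|_1$ units remain unpaired.

Follow the walk from each vertex of $A$, abandoning it if its weight exceeds $8D$. At most $w(f)/(8D)$ walks are abandoned, and at most $\|d-\operatorname{div}f\|_1$ stop at an unpaired unit. The remaining walks end at distinct vertices of $B$, and there are at least $s-\Xi\ge s/2$ of them. ∎

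### A.3 Proof of Lemma 2.2

Match terminals common to the two sets to themselves, so that $A$ and $B$ are disjoint. We will compute a flow with
$$\|f\|_\infty\le4,\qquad\|f\|_1=O(sR),\qquad\|d-\operatorname{div}f\|_1\le s/8.$$
Lemma A.2 with unit weights then matches half of the terminals, with congestion 4 and dilation $O(R)$. Repeating this $O(\log n)$ times proves the lemma.

Start with $f=0$ and run $O(\log n)$ phases. In a phase, let $x=d-\operatorname{div}f$. Apply Lemma A.1 with no stubs, zero costs,
$$\mu=128\Delta/\psi^2,\qquad I_e=[-4-f_e,\ 4-f_e],$$
and add the result to $f$. A phase takes $O(R)$ rounds.

We first analyse the exact minimizer $g$, with new residual $y=x-\operatorname{div}g$. By optimality, $g_e$ is the point of $I_e$ nearest to $\mu\nabla y(e)$. Since $0\in I_e$,
$$g_e\nabla y(e)\ge0\qquad\text{and}\qquad|g_e|\le\mu|\nabla y(e)|.\tag{2}$$
Call $e$ *free* if $g_e=\mu\nabla y(e)$. On every other edge, $f+g$ carries 4 units toward the end with smaller $y$. Comparing the objective with its value at 0 gives $\|g\|^2\le\mu\|x\|^2$.

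**The Residual Halves.** Let $S=\{v:y_v>t\}$ for some $t$. The entries of $y$ sum to zero, so $y(S)\ge0$. By Fact 2.1(1), the net flow of $f+g$ out of $S$ is $d(S)-y(S)\le2|\partial S|$. An edge of $\partial S$ that is not free contributes 4 to this flow, and a free edge contributes at least $-4$. So at least a quarter of the edges of $\partial S$ are free.

We now run the proof of Cheeger's inequality on the free edges. Subtract a median from $y$ to obtain $z$, and let $S_t=\{v:z_v>t\}$. Then
$$\begin{aligned}\|z\|^2&=\int_{-\infty}^{\infty}2|t|\min(|S_t|,n-|S_t|)\,dt\\&\le\frac4\psi\sum_{uv\text{ free}}|z_u-z_v|\,(|z_u|+|z_v|)\ \le\ \frac{4\sqrt{2\Delta}}{\psi\mu}\,\|g\|\,\|z\|.\end{aligned}$$
Since $y$ has mean zero,
$$\|y\|\le\|z\|\le\frac{4\sqrt{2\Delta}}{\psi\sqrt\mu}\|x\|=\frac{\|x\|}2.$$
So $O(\log n)$ phases bring the $\ell_1$ norm of the residual below $s/10$.

**The Flow Is Short.** For any convex function $\varphi$, convexity and (2) give
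$$\sum_v\varphi(x_v)-\sum_v\varphi(y_v)\ge\sum_{e=(u,v)}g_e\big(\varphi'(y_u)-\varphi'(y_v)\big)\ge0,\tag{3}$$
where $\varphi'$ is a subgradient. Taking $\varphi(t)=|t|$ shows that the residual always has $\ell_1$ norm at most $2s$.

Next take $\varphi(0)=0$ and $\varphi'(t)=\operatorname{sign}(t)\ln(1+n|t|)$, so that $\varphi''(t)=1/(n^{-1}+|t|)$. For $e=uv$, put $a_e=n^{-1}+|y_u|+|y_v|$. Then $\sum_ea_e=O(s)$. By (2) and the Cauchy–Schwarz inequality, the middle term of (3) is at least
$$\sum_e\frac{|g_e|\,|\nabla y(e)|}{a_e}\ge\sum_e\frac{g_e^2}{\mu a_e}\ge\frac{\|g\|_1^2}{O(\mu s)}.$$

The potential $\sum_v\varphi(x_v)$ is nonnegative and starts at no more than $2s\ln(1+n)$. So the values $\|g\|_1^2$ sum to $O(\mu s^2\log n)$ over all phases. Applying the Cauchy–Schwarz inequality over the $O(\log n)$ phases gives $\|f\|_1=O(s\sqrt\mu\log n)=O(sR)$.

**Precision.** The computed flow satisfies $\|f\|_\infty\le4$ exactly, so the analysis applies to the exact minimizer of every phase. Replacing that minimizer by the computed vector changes each norm and potential above by at most $n^{-C+O(1)}$. For a large constant $C$, the total change over all phases is below $1/100$. Since $s\ge1$, the three required bounds hold. ∎

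### A.4 Proof of Lemma 2.3

Give every edge the interval $[-U,U]$. Attach a stub with interval $[0,1]$ to each vertex of $A$, and a stub with interval $[-1,0]$ to each vertex of $B$. Give all stubs weight $100\Lambda$. Apply Lemma A.1 with
$$x=d,\qquad c_e=Uw_e,\qquad\mu=\lceil4800\,nU\Lambda/s\rceil.$$
Both $n/s$ and $\Lambda$ are at most $k^{O(1)}/\psi$. Hence $\sqrt\mu\le k^{O(1)}/\psi$, and the call is fast.

Let $f$ be the result with the stubs removed. Use global sums to test whether $w(f)\le7s\Lambda$ and $\|d-\operatorname{div}f\|_1\le s/8$. If so, Lemma A.2 with $D=7\Lambda$ gives the required matching. Otherwise report failure.

Suppose at most $s/100$ terminals of $A\cup B$ are expensive. Choose sets $A'\subseteq A$ and $B'\subseteq B$ of equal size at least $0.99s$ that contain no expensive terminal. Let $g$ equal $\sum_{a\in A'}f^a-\sum_{b\in B'}f^b$ on the edges, and saturate the stubs of the remaining terminals.

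By Fact 2.1(2), $g$ is feasible and $\operatorname{div}g=d$. Its weight is at most $2s\Lambda$ on the edges and at most $2s\Lambda$ on the stubs. Also $\|g\|^2\le U\,w(g)$. So the optimal objective value is at most $6Us\Lambda$.

The minimizer therefore has weight at most $6s\Lambda$, and its stubs carry at most $0.06s$ in total. Its residual has $\ell_1$ norm at most $\sqrt{12nUs\Lambda/\mu}\le0.05s$. Removing the stubs leaves a residual of $\ell_1$ norm at most $0.11s$. The computed vector is within $n^{-C}$ of the minimizer, so for a large constant $C$ it passes the test. ∎
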